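# The Cost of Consecutive Requirements in ODRL

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ODRL agreement can make a permission depend on payments and acknowledgments that occur in a given order (inSeq) or in any order (anySeq). Pucella and Weissman give two readings of nested requirements: an interleaved reading, which they adopt, and a consecutive one. We determine how much of the past an enforcing device must remember under each. For a requirement with $n$ primitive parts, $n$ bits suffice under the interleaved reading. Under the consecutive reading, if the anySeq constructs have $k$ arguments in all, then $(3/2^{2/3})^k\,\mathrm{poly}(n)$ bits suffice. The base $3/2^{2/3}\approx1.89$ is optimal, even for randomized devices and a single anySeq of sequences. If the earlier and later parts of the history are held at two sites, the optimal base for their communication is $4/3^{3/4}\approx1.75$. The lower bounds are unconditional; the upper bounds place no limit on running time.

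## 1 Introduction

ODRL is a language for writing agreements about the use of digital assets. A permission in ODRL may depend on what the user has already done. For example, a label can let Alice play a song once she has completed two tasks, in either order. One task is to pay five dollars and then acknowledge the composer, and the other is to acknowledge the singer. May Alice acknowledge the singer between the two steps of the first task?

Pucella and Weissman [2006] raise this question when giving ODRL formal semantics, and they supply a formula for each answer. They adopt the answer "yes", which we call the *interleaved reading*, and use it in proving that queries in a large fragment of ODRL can be answered in polynomial time. We call the other answer the *consecutive reading*. Their algorithm takes as input an *environment*, which lists every payment and acknowledgment made so far. They do not say how the environment is to be maintained, and point to the automata of Holzer, Katzenbeisser, and Schallhart [2004] as a complement to their work.

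A device that enforces an agreement should not have to store an ever-growing history. We show that how much it can forget depends heavily on the reading. Consider a requirement with $n$ primitive parts whose anySeq constructs have $k$ arguments in all. Under the interleaved reading, it is easy to see that $n$ bits suffice. For the consecutive reading, we prove the following.

- **Memory.** It suffices to retain $6n^3\rho_3^k$ facts of the history, where $\rho_3=3/2^{2/3}=1.8898\ldots$. For every $1<\beta<\rho_3$ and all large $k$, some requirement with $n=O_\beta(k)$ needs $\beta^k$ bits, however the history is encoded. Its automaton therefore has at least $2^{\beta^k-1}$ states.

- **Communication.** If one site holds the earlier part of the history and another holds the later part, the corresponding upper and lower bounds on their communication have base $\rho_4=4/3^{3/4}=1.7547\ldots$.

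- **Bounded arity.** If every anySeq has just two arguments, the worst-case memory is $2^{n/2}$, up to polynomial factors.

The hard agreements have one user and one policy, and syntactically they lie in Pucella and Weissman's tractable fragment. Thus that fragment can be enforced in linear memory, apart from usage counts, under the reading they adopt. No subexponential bound is possible under the other.

The closest earlier work concerns running time. Under the consecutive reading, a single anySeq is an instance of job interval selection. That problem can be solved by dynamic programming over the $2^k$ sets of jobs [Halldórsson and Karlsson 2006; van Bevern et al. 2015], and it has no polynomial kernel under a standard complexity assumption [van Bevern et al. 2015]. Nested requirements resemble PQ-trees, for which Zimerman et al. [2020] prove that searching is NP-hard and give an algorithm exponential only in the arity. Hovland [2012] proves that membership is NP-hard for regular expressions with unordered concatenation. The dynamic program suggests a memory bound with base 2, and we show that the true base is smaller.

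Space lower bounds are known for neighboring problems, such as approximate interval selection in a stream [Emek et al. 2012] and determinizing regular expressions with interleaving [Gelade 2010]. Requirements, unlike regular expressions, have neither union nor iteration, and they remain true when events are inserted. Recent work on ODRL treats the semantics and comparison of policies in a later version of the language [Bonatti et al. 2025; Salas et al. 2025; Mustafa et al. 2026]. As far as we know, neither of our two bases was previously known for requirements or for job interval selection.

The constants themselves come from families of set partitions constructed by Coppersmith and Winograd [1990] for matrix multiplication, and extended to more than three parts by Vrana and Christandl [2015]. Our main construction embeds these families in a sequence of events. It also borrows the idea of an instance selector, familiar from kernel lower bounds, in which a few jobs block all but one of many stretches of time.

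Section 2 describes requirements, and Section 3 gives the two readings. Section 4 defines the cost measures and derives the main theorems. Section 5 discusses consequences for the design of ODRL, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 The Requirement Language

We need only the requirements of Pucella and Weissman's abstract syntax:

$$r ::= \mathsf{prePay}[\mathit{amount}] \mid \mathsf{attribution}[\mathit{subject}] \mid \mathsf{inSeq}[r_1,\ldots,r_m] \mid \mathsf{anySeq}[r_1,\ldots,r_m]\qquad(m\ge1).$$

We call the primitive requirements *letters*. In our constructions, distinct letters can be taken to be attributions to distinct subjects.

We view a requirement as a tree whose leaves are labeled by letters. A letter may label several leaves. An *argument* is a child of an anySeq node. Throughout, $n$ is the number of leaves and $k$ is the number of arguments. A requirement is *$\lambda$-flat* if it has the form $\mathsf{anySeq}[r_1,\ldots,r_k]$, where each $r_i$ is a letter or an inSeq of at most $\lambda$ letters.

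A *fact* is a pair consisting of a letter and a nonnegative time. It stands for the corresponding **Paid** or **Attributed** literal. An *environment* is a finite set of facts, which may be simultaneous. (ODRL environments also record usage counts, but requirements do not refer to them.) We identify a word with the environment in which its $i$th letter occurs at time $i$.

**Example 2.1.** The requirement in the introduction is $\mathsf{anySeq}[\mathsf{inSeq}[a,b],c]$, where $a$ is the payment and $b$ and $c$ are the acknowledgments. It is 2-flat, with $n=3$ and $k=2$. The histories $abc$ and $cab$ meet it under both readings. The history $acb$ meets it only under the interleaved reading. ∎

## 3 Two Semantics for Requirements

We restate the translation of Pucella and Weissman [2006, Section 3] as truth conditions on time intervals.

- A letter holds in $[t,t')$ if it occurs at some time in that interval.
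- $\mathsf{inSeq}[r_1,\ldots,r_m]$ holds in $[t,t')$ if there are $t=t_1<\cdots<t_{m+1}=t'$ such that each $r_i$ holds in $[t_i,t_{i+1})$.
- Under the *interleaved reading*, $\mathsf{anySeq}[r_1,\ldots,r_m]$ holds in $[t,t')$ if every $r_i$ does.
- Under the *consecutive reading*, it holds in $[t,t')$ if $\mathsf{inSeq}[r_{\pi(1)},\ldots,r_{\pi(m)}]$ does for some permutation $\pi$.

A requirement *holds in an environment* if it holds in $[0,\infty)$. Under either reading, adding facts cannot make a requirement false.

It is convenient to describe the readings in terms of leaves. Write $x\prec y$ if the lowest common ancestor of leaves $x$ and $y$ is an inSeq node that lists the child containing $x$ before the child containing $y$. An ordering of all the leaves is *admissible* if

1. the leaves below each node are contiguous, and
2. the children of each inSeq node appear in their listed order.

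An *occurrence* of a sequence of leaves is a sequence of facts with the corresponding letters and strictly increasing times.

**Lemma 3.1.** *Under the interleaved reading, $r$ holds in $E$ if and only if each leaf can be assigned a fact of $E$ with its letter, so that $x$ gets an earlier time than $y$ whenever $x\prec y$. Under the consecutive reading, $r$ holds in $E$ if and only if some admissible ordering occurs in $E$.*

*Proof.* See Appendix A. ∎

In particular, only the relative order of the times matters.

Requirements are connected to queries as follows. Given the single agreement

$$\textbf{agreement for } \mathit{Alice} \textbf{ about } \mathit{song} \textbf{ with } r\Longrightarrow\mathsf{play},$$

the query whether Alice may play the song has the answer "Permission granted" exactly when $r$ holds. So lower bounds for requirements are lower bounds for queries. Conversely, payments and attributions enter the translation of any set of agreements only through its requirements. So the truth values of the requirements, together with the usage counts, determine the answer to every query.

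## 4 Maintaining the Environment

We now ask how much information about the environment is needed to evaluate a fixed requirement $r$.

### 4.1 Formal Definition

A *monitor* for $r$ reads an environment in order of time, receiving simultaneous facts together. After each step it reports whether $r$ holds. Its *memory* is the maximum number of bits that it carries from one step to the next. Computation within a step is unrestricted, so a deterministic monitor with $S$ bits is an automaton with at most $2^S$ states.

Write $E<F$ if every time in $E$ precedes every time in $F$. In a *protocol* for $r$, one site is given $E$, another is given $F$ with $E<F$, and they exchange messages to decide whether $r$ holds in $E\cup F$. Its cost is the worst-case number of bits exchanged.

Our upper bounds are deterministic. A *randomized* monitor or protocol may err with probability $1/3$ on each input.

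The simplest monitors just delete facts. Call $E'\subseteq E$ *adequate* if, for every $F$ with $E<F$, the requirement holds in $E'\cup F$ exactly when it holds in $E\cup F$. Suppose that every environment has an adequate subset of at most $K$ facts. A monitor can then add the new facts at each step and pass to such a subset. It needs only to list the retained letters in order and mark the ties, which takes $O(K\log 2n)$ bits.

### 4.2 Complexity

The interleaved reading is handled greedily.

**Proposition 4.1.** *Under the interleaved reading, every requirement has a monitor with $n$ bits. Every deterministic monitor for an anySeq of $n$ distinct letters needs $n$ bits.*

*Proof.* Mark a leaf when its letter occurs, provided that all its $\prec$-predecessors were marked at earlier times. By induction along $\prec$, each leaf is marked no later than its time in any assignment as in Lemma 3.1. If all leaves are marked, the marking times give such an assignment. So it suffices to store the marks.

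For the lower bound, let $S$ and $S'$ be two sets of letters seen so far, with $S\not\subseteq S'$. Supplying the letters outside $S$ completes the first history but not the second. ∎

For the rest of this section, we use the consecutive reading. A small example shows why exponential memory can be needed.

**Example 4.2.** Take an anySeq whose arguments are a letter $f$ and, for each level $\ell=1,\ldots,h$, the sequences $\mathsf{inSeq}[a_\ell,b_\ell]$ and $\mathsf{inSeq}[a'_\ell,b'_\ell]$. Consider the history

$$a_1\,H_0\,b_1\;a'_1\,H_1\,b'_1,$$

where $H_0$ and $H_1$ are built in the same way from level 2 onward. At the bottom there are $2^h$ cells, each of which may or may not contain $f$.

Suppose that the future supplies exactly one of the two sequences at each level. The other sequence of level 1 must be met in the history, where it spans $H_0$ or $H_1$ and makes that half unusable. The same happens at every level, so exactly one cell remains. The requirement holds if and only if that cell contains $f$. Since the future can select any cell, a deterministic monitor needs $2^h=2^{(k-1)/2}$ bits. ∎

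The example has base $\sqrt2$, and the dynamic program over sets of arguments has base 2. Our main results give the exact bases. For $c\in\{3,4\}$, let

$$\rho_c=\frac{c}{(c-1)^{(c-1)/c}}.$$

**Theorem 4.3.** *Under the consecutive reading:*

(a) *For every requirement, every environment has an adequate subset of at most $6n^3\rho_3^k$ facts. Hence there is a monitor with $O(\rho_3^k\,n^3\log 2n)$ bits.*

(b) *For every $1<\beta<\rho_3$ there is a constant $\lambda$ such that, for all sufficiently large $k$, some $\lambda$-flat requirement with $k$ arguments has no monitor, even a randomized one, with fewer than $\beta^k$ bits.*

**Theorem 4.4.** *Under the consecutive reading:*

(a) *Every requirement has a protocol of cost $O(\rho_4^k\,n^3\log 2n)$.*

(b) *For every $1<\beta<\rho_4$ there is a constant $\lambda$ such that, for all sufficiently large $k$, some $\lambda$-flat requirement with $k$ arguments has no protocol, even a randomized one, of cost less than $\beta^k$.*

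We begin with the tools for the upper bounds. A *segment* is a nonempty contiguous part of an admissible ordering. Its *type* consists of its set of leaves, its first leaf, and its last leaf. An occurrence of a type is an occurrence of any segment of that type.

A *block* of a segment is an argument whose leaves all lie in the segment, and that is not below another such argument. The *weight* of a segment is its number of blocks. The weight depends only on the type.

**Lemma 4.5.**

(a) *If $uzv$ is admissible and $z'$ is a segment of the same type as $z$, then $uz'v$ is admissible.*

(b) *There are at most $n^2\binom km$ types of weight $m$.*

*Proof.* See Appendix A. ∎

By part (a), a monitor needs to know only which types have occurred. There can be about $2^k$ types, but the types of middle weight need not be stored, because they can be reassembled from lighter ones.

For $j\ge1$, form $E^{(j)}\subseteq E$ as follows. For each type of weight at most $j$ that occurs in $E$, keep one occurrence that ends as early as possible and one that starts as late as possible.

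**Lemma 4.6.** *Every type of weight at most $2j$ that occurs in $E$ also occurs in $E^{(j)}$.*

*Proof.* Let $z$ be a segment of weight $m\le2j$ that occurs in $E$. We may assume that $m>j$, so $m\ge2$. The blocks of $z$ are disjoint contiguous parts of it. Cut $z$ immediately after its $\lceil m/2\rceil$th block, to get $z=z_1z_2$. No block is split, so the blocks of each piece are the blocks of $z$ that it contains. Thus both pieces have weight at most $j$.

Let $z_1'$ be the segment in the retained earliest-ending occurrence of the type of $z_1$. Let $z_2'$ be the segment in the retained latest-starting occurrence of the type of $z_2$. Since $z_1z_2$ occurs in $E$, the former occurrence ends strictly before the latter starts. So $z_1'z_2'$ occurs in $E^{(j)}$. By two applications of Lemma 4.5(a), it is a segment, and it has the type of $z$. ∎

The lower bounds rest on the next lemma, which is the main construction of the paper.

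**Lemma 4.7.** *Let $c\in\{3,4\}$ and $1<\beta<\rho_c$. There is a constant $\lambda$ such that, for all sufficiently large $k$, there are a $\lambda$-flat requirement $r$ with $k$ arguments, a set $W$ with $|W|\ge\beta^k$, and words $E_X$ ($X\subseteq W$) of a common length $O_\beta(|W|)$, with the following property.*

(a) *If $c=3$, there are words $F_w$ ($w\in W$) such that $r$ holds in $E_XF_w$ if and only if $w\in X$.*

(b) *If $c=4$, there are words $F_Y$ ($Y\subseteq W$) such that $r$ holds in $E_XF_Y$ if and only if $X\cap Y\ne\emptyset$.*

*Proof.* See Appendix A. ∎

We can now prove both theorems. We use the fact that, for $j=\lfloor k/c\rfloor+1$,

$$\sum_{m\le j}\binom km\le(c-1)^j\Bigl(1+\frac1{c-1}\Bigr)^k\le(c-1)\rho_c^k.\tag{1}$$

*Proof of Theorem 4.3.* For part (a), let $j=\lfloor k/3\rfloor+1$. Let $E'$ consist of $E^{(j)}$ and one occurrence of each type of weight greater than $2j$ that occurs in $E$. By Lemma 4.6, every type that occurs in $E$ occurs in $E'$.

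Suppose that $E<F$ and that an admissible ordering occurs in $E\cup F$. Write it as $zv$, with $z$ occurring in $E$ and $v$ in $F$. If $z$ is nonempty, Lemma 4.5(a) lets us replace it by a segment that occurs in $E'$. Hence $E'$ is adequate.

If $m>2j$, then $k-m<j$. So, by Lemma 4.5(b) and (1), there are at most $2n^2\rho_3^k$ types of weight at most $j$, and at most $2n^2\rho_3^k$ of weight greater than $2j$. We keep at most $2n$ facts for each of the former and $n$ for each of the latter, which gives the bound.

For part (b), apply Lemma 4.7(a) with some $\beta'$ strictly between $\beta$ and $\rho_3$. A party holding $X$ can run the monitor on $E_X$ and send its memory to a party holding $w$. That party continues on $F_w$ and learns whether $w\in X$. Every one-way protocol for this problem with error $1/3$ sends $\Omega(|W|)$ bits [Kremer et al. 1999]. This exceeds $\beta^k$ for large $k$. ∎

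*Proof of Theorem 4.4.* For part (a), let $j=\lfloor k/4\rfloor+1$. The sites exchange $E^{(j)}$ and $F^{(j)}$, encoded as in Section 4.1. By Lemma 4.5(b) and (1), each has at most $6n^3\rho_4^k$ facts.

Suppose that $zv$ is admissible, with $z$ occurring in $E$ and $v$ in $F$. If either is empty, one site sees the whole occurrence. Otherwise, the blocks of $z$ and $v$ are distinct arguments, so one of them has weight at most $k/2\le2j$. By Lemmas 4.5(a) and 4.6, $r$ then holds in $E^{(j)}\cup F$ or in $E\cup F^{(j)}$. Conversely, either of these conditions implies that $r$ holds in $E\cup F$. Each site checks the condition available to it and announces the result.

For part (b), apply Lemma 4.7(b) with some $\beta'$ strictly between $\beta$ and $\rho_4$. A protocol for $r$ decides whether two subsets of $W$ intersect. With error $1/3$, this takes $\Omega(|W|)$ bits [Kalyanasundaram and Schnitger 1992]. ∎

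We close the section with two observations. First, the hard histories have $O_\beta(|W|)$ facts and force $\Omega(|W|)$ bits, so on them the memory is proportional to the length of the history. Second, rereading the history a few times does not remove the exponential cost. Two sites can simulate an algorithm that makes $p$ sequential passes with $S$ bits by exchanging $O(pS)$ bits. So $pS=\Omega(\beta^k)$ for the requirements of Theorem 4.4(b).

## 5 Discussion: Choosing a Reading

A language designer who wants the consecutive reading might try to compile it into the interleaved one, to limit the arity of anySeq, or to limit the total number of arguments. We consider each option.

Compilation is exponentially expensive, even if the target may use all of Pucella and Weissman's language, including or, xor, and negated policy sets.

**Corollary 5.1.** *Let $r$ be a requirement from Theorem 4.3(b). Let $\mathcal A$ be a set of agreements under the interleaved reading. Suppose that, when all usage counts are zero, $\mathcal A$ grants some fixed permission in exactly the environments where $r$ holds under the consecutive reading. Then $\mathcal A$ contains at least $\beta^k$ occurrences of primitive requirements.*

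*Proof.* Run the monitors of Proposition 4.1 for all the requirements in $\mathcal A$. Their states determine whether the permission is granted. So they form a monitor for $r$ with one bit per occurrence of a primitive requirement. ∎

Limiting the arity does make evaluation efficient when the whole history is available. For each node and starting time, one computes the earliest completion time by dynamic programming over sets of children, much as Zimerman et al. [2020] do for PQ-trees. However, the memory needed by a monitor remains exponential.

**Theorem 5.2.** *Under the consecutive reading:*

(a) *If every anySeq has at most $\gamma$ arguments, then every environment has an adequate subset of $O(n^4\,2^{(n+\gamma)/2})$ facts.*

(b) *For every even $n$, there is a requirement with $n$ leaves, built from binary anySeq alone, for which every monitor, even a randomized one, needs $\Omega(2^{n/2})$ bits.*

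*Proof.* See Appendix A. ∎

The third option does work. By Theorem 4.3(a), if a requirement has only $O(\log n)$ arguments in total, then polynomially many facts suffice, however inSeq is used.

## 6 Conclusion

The two readings of nested requirements differ on only one ordering of the three events in Example 2.1. Nevertheless, one can be monitored in linear memory, while the other needs exponential memory. For the consecutive reading, we have found the optimal bases in terms of the number of anySeq arguments: $3/2^{2/3}$ for memory and $4/3^{3/4}$ for communication.

In our lower bounds, the length $\lambda$ of the sequences is independent of $k$, but it grows rapidly as the base approaches its limit. We do not know the optimal base for a fixed $\lambda\ge2$. For $\lambda=2$, Example 4.2 and Theorem 4.3 place the base for memory between $\sqrt2$ and $3/2^{2/3}$.

## References

Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32.

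van Bevern, R., M. Mnich, R. Niedermeier, and M. Weller. 2015. Interval scheduling and colorful independent sets. *J. Scheduling* 18. arXiv:1402.0851.

Bonatti, P. A., N. Fornara, and A. Harth. 2025. Towards a formal semantics of the Open Digital Rights Language (ODRL 2.2). *CEUR Workshop Proceedings* 3977.

Coppersmith, D. and S. Winograd. 1990. Matrix multiplication via arithmetic progressions. *J. Symbolic Computation* 9.

Emek, Y., M. M. Halldórsson, and A. Rosén. 2012. Space-constrained interval selection. arXiv:1202.4326.

Gelade, W. 2010. Succinctness of regular expressions with interleaving, intersection and counting. *Theoretical Computer Science* 411.

Halldórsson, M. M. and R. K. Karlsson. 2006. Strip graphs: Recognition and scheduling. In *Proc. WG 2006*.

Holzer, M., S. Katzenbeisser, and C. Schallhart. 2004. Towards formal semantics for ODRL. In *Proc. First International ODRL Workshop*.

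Hovland, D. 2012. The membership problem for regular expressions with unordered concatenation and numerical constraints. In *Proc. LATA 2012*.

Kalyanasundaram, B. and G. Schnitger. 1992. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Mathematics* 5.

Kremer, I., N. Nisan, and D. Ron. 1999. On randomized one-round communication complexity. *Computational Complexity* 8.

Mustafa, D. M., et al. 2026. Sort-stratified semantics for temporal conflict detection in ODRL policies. arXiv:2606.23442.

Pucella, R. and V. Weissman. 2006. A formal foundation for ODRL. arXiv:cs/0601085.

Salas, J. O., et al. 2025. Evaluation and comparison semantics for ODRL. arXiv:2509.05139.

Vrana, P. and M. Christandl. 2015. Asymptotic entanglement transformation between W and GHZ states. *J. Mathematical Physics* 56. arXiv:1310.3244.

Zimerman, G. R., D. Svetlitsky, M. Zehavi, and M. Ziv-Ukelson. 2020. Approximate search for known gene clusters in new genomes using PQ-trees. arXiv:2007.03589.

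## A Proofs

**Proof of Lemma 3.1.** We prove both statements by induction on $r$, for an arbitrary interval $[t,t')$ and with all chosen facts lying in that interval. For a letter there is nothing to prove.

If an inSeq holds, then the witnesses for its children lie in successive intervals, so they combine into a witness for the whole. Conversely, in a witness for the whole, all times used by one child precede all times used by the next. We can then take $t_i$, for $2\le i\le m$, to be the earliest time used by the $i$th child.

Under the interleaved reading, an anySeq imposes no order between its children, and neither does $\prec$. Under the consecutive reading, the admissible orderings of an anySeq are those of the inSeq requirements obtained by permuting its children. ∎

**Proof of Lemma 4.5.** For part (a), fix a node $V$. For a sequence $y$ of distinct leaves, let $\mathrm{adj}(y)$ be the number of adjacent pairs in $y$ whose members are both below $V$. If $y$ contains $m$ leaves of $V$, then they are contiguous in $y$ exactly when $\mathrm{adj}(y)=\max(m-1,0)$.

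The segments $z$ and $z'$ have the same leaves, and the leaves of $V$ are contiguous in each. So $\mathrm{adj}(z)=\mathrm{adj}(z')$. They also have the same first and last leaves, so $\mathrm{adj}(uz'v)=\mathrm{adj}(uzv)$. Hence $uz'v$ satisfies the first condition of admissibility.

Given the first condition, the second says that no leaf $y$ is immediately followed by a leaf $x$ with $x\prec y$. Every adjacent pair of $uz'v$ is an adjacent pair of $uzv$ or of $z'$, so this holds as well.

For part (b), we show that the leaf set of a segment $z$ is determined by its first leaf $x$, its last leaf $y$, and its set of blocks. Given any other leaf $\ell$, let $V$ be the highest node that contains $\ell$ but neither $x$ nor $y$. By contiguity, the leaves of $V$ are all inside $z$ or all outside it. The parent $U$ of $V$ contains $x$ or $y$.

- If $U$ is an anySeq node, then $V$ is an argument. So $\ell$ is in $z$ exactly when it belongs to a block.
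- If $U$ is an inSeq node, then $\ell$ is in $z$ exactly when $U$ lists $V$ after the child containing $x$, if there is one, and before the child containing $y$, if there is one.

There are at most $n^2$ choices of $x$ and $y$, and at most $\binom km$ choices of $m$ blocks. ∎

The proof of Lemma 4.7 uses two further lemmas. The first is due to Coppersmith and Winograd [1990] for $c=3$ and to Vrana and Christandl [2015] for larger $c$. We include a proof of the form that we need. Write $[g]=\{1,\ldots,g\}$.

**Lemma A.1.** *Let $c\in\{3,4\}$. For $g$ a multiple of $c$, there are $M\ge\rho_c^{\,g-o(g)}$ ordered partitions $(P^1_d,\ldots,P^c_d)$ of $[g]$, indexed by $0\le d<M$, such that*

$$P^1_{d_1}\cup\cdots\cup P^c_{d_c}=[g]\quad\text{only if}\quad d_1=\cdots=d_c.$$

*Proof.* Let $g=cm$. Put $\theta=4$ if $c=3$ and $\theta=\sqrt{27}$ if $c=4$, so that $\theta^{c-2}=(c-1)^{c-1}$. Choose a prime $p$ with $24\theta^m\le p\le48\theta^m$.

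We first find a set $H\subseteq\mathbb Z_p$ of size $p^{1-o(1)}$ in which $y_1+\cdots+y_{c-1}=(c-1)y_c$ implies $y_1=\cdots=y_c$. Following Behrend [1946], fix $t$, let $q=\lfloor p^{1/t}/3\rfloor$, and consider the $t$-digit numbers in base $3q$ whose digits are all less than $q$. At least $q^{t-2}/t$ of them have the same sum of squared digits; let these form $H$. The equation involves no carries and no reduction modulo $p$, so it holds for the digit vectors. These lie on a sphere, so by strict convexity they are equal. Since $t$ is arbitrary, we obtain the stated size.

Choose $\alpha_1,\ldots,\alpha_{c-1}$ and $\omega_1,\ldots,\omega_g$ independently and uniformly from $\mathbb Z_p$. Write $\omega(S)=\sum_{e\in S}\omega_e$, and set

$$\varphi_\mu(S)=\alpha_\mu+\omega(S)\quad(\mu<c),\qquad \varphi_c(S)=\frac{\alpha_1+\cdots+\alpha_{c-1}+\omega([g]\setminus S)}{c-1}.$$

Consider ordered partitions of $[g]$ into $c$ parts of size $m$. There are at least $c^g/(g+1)^c$ of them. Call such a partition $P$ *live* if $\varphi_\mu(P^\mu)\in H$ for all $\mu$. These $c$ values always satisfy the equation above. So $P$ is live exactly when the first $c-1$ values equal a common element of $H$, and then the last value equals it too. For every fixed $\omega$, this has probability $|H|/p^{c-1}$. In particular, $\omega$ is still uniform when we condition on $P$ being live.

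A *neighbor* of $P$ is another such partition $R$ with $R^\mu=P^\mu$ for some $\mu$. If both are live, then their common values agree, so

$$\omega(P^\mu)=\omega(R^\mu)\quad\text{for all }\mu.\tag{2}$$

There are two kinds of neighbor.

- At most $\binom c2 4^m\le6\theta^m$ neighbors differ from $P$ in exactly two parts. Each satisfies (2) with probability at most $1/p$.
- The others differ in exactly three parts and exist only when $c=4$. There are at most $4\cdot27^m=4\theta^{2m}$ of them. If $e$ moves from part $\mu$ to part $\mu'$, then $\omega_e$ has a nonzero coefficient in exactly the equations $\mu$ and $\mu'$ of (2). Since three parts change, two elements give different unordered pairs $\{\mu,\mu'\}$. So (2) has rank at least two and holds with probability at most $1/p^2$.

Given that $P$ is live, it therefore has a live neighbor with probability at most $6/24+4/24^2<1/2$. So, for some outcome, the number of live partitions without live neighbors is at least

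$$\frac{c^g}{(g+1)^c}\cdot\frac{|H|}{2p^{c-1}}=c^g\,\theta^{-(c-2)m}\,2^{-o(g)}=\rho_c^{\,g-o(g)}.$$

Let these be the partitions $P_d$. If $P^1_{d_1},\ldots,P^c_{d_c}$ cover $[g]$, then by their sizes they form a partition $R$, which is live. For each $\mu$, it shares a part with $P_{d_\mu}$, so it equals $P_{d_\mu}$. Hence the indices are equal. ∎

For the second lemma, we view the arguments of a flat requirement as words. The *span* of an occurrence of a word, as a subsequence of a longer word, is the interval from its first position to its last. A *schedule* of a set of words chooses an occurrence of each, with pairwise disjoint spans. A position is *free* if it lies in no span. By Lemma 3.1, a flat requirement holds under the consecutive reading exactly when its arguments have a schedule.

Fix $M\ge2$, let $D=\{0,\ldots,M-1\}$, and let $\Pi$ be the set of permutations of $D$. Fix sets $A_d,B_d\subseteq[g]$ for $d\in D$. The *data letters* are the pairs $(i,e)\in D\times[g]$. For $\sigma,\tau\in\Pi$, let

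$$\Delta(\sigma,\tau)=\{(i,e): e\in A_{\sigma(i)}\cup B_{\tau(i)}\}.$$

The lemma replaces the two-way choice of Example 4.2 by a choice among $M!$ cells. The choice is made by only $O(M)$ arguments, and it controls which data letters remain available.

**Lemma A.2.** *There are a set of $4M+1$ words, called selectors, each of length at most $M^M+1$, and a word $G$ with the following properties. The word $G$ consists of selector letters, data letters, and one placeholder $\square_\pi$ for each $\pi\in\Pi$, and these three alphabets are disjoint.*

(a) *For each $\pi\in\Pi$, some schedule of the selectors in $G$ leaves free both $\square_\pi$ and a copy of every letter in $\Delta(\pi,\pi)$.*

(b) *For each schedule of the selectors in $G$, there are $\sigma,\tau\in\Pi$ such that every free data letter is in $\Delta(\sigma,\tau)$ and, if $\sigma=\tau$, no placeholder other than $\square_\sigma$ is free.*

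*Proof.* Let $N=M^M$ and $\mathrm{val}(\pi)=\sum_{i\in D}\pi(i)M^i$. These values are distinct and lie in $[0,N)$. The idea is that a schedule adds up $\mathrm{val}(\sigma)$ digit by digit in the first half of $G$, and subtracts $\mathrm{val}(\tau)$ in the second half.

*Zones and jumps.* There are $2M$ *stages*. Stages $j=0,\ldots,M-1$ form half 0 and have step $u_j=M^j$. Stages $j=M,\ldots,2M-1$ form half 1 and have step $u_j=-M^{j-M}$. The word $G$ is divided into *zones*, in the order

$$K_0,\ Z_{0,0},\ldots,Z_{0,M-1},\ K_1,\ Z_{1,0},\ldots,Z_{1,M-1},\ K_2,\ \ldots,\ K_{2M}.$$

Each zone $Z$ is divided into *slots* $Z[-N],\ldots,Z[2N]$, in this order.

For each half $\eta$ and each $d\in D$, there are two selectors, $\mathrm{in}(\eta,d)$ and $\mathrm{out}(\eta,d)$. For every stage $j$ of half $\eta$ and every $z$ with $0\le z<N$,

- $\mathrm{in}(\eta,d)$ has a *jump* from $K_j[z]$ to $Z_{j,d}[z]$, and
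- $\mathrm{out}(\eta,d)$ has a jump from $Z_{j,d}[z]$ to $K_{j+1}[z+du_j]$.

These slots exist because $|du_j|<N$. Each such selector $J$ is the word $s_Ja_J^N$, where $s_J$ and $a_J$ are letters of its own. The remaining selector is a single letter $\mathit{end}$.

*The word.* Each slot consists of three parts, in order:

1. one $a_J$ for each $J$ that has a jump starting or ending in the slot;
2. the *contents* of the slot;
3. one $s_J$ for each $J$ that has a jump starting in the slot.

For $i,d\in D$, the contents of every slot of $Z_{i,d}$ are the letters $(i,e)$ with $e\in A_d$. The contents of every slot of $Z_{M+i,d}$ are the letters $(i,e)$ with $e\in B_d$. The slot $K_M[\mathrm{val}(\pi)]$ contains $\square_\pi$, and $K_{2M}[0]$ contains $\mathit{end}$. All other contents are empty.

*Occurrences correspond to jumps.* Within a stage, the $N$ jumps of $J$ all start before any of them ends, and they start and end in the order of $z$. They all end before any jump of $J$ in a later stage starts. Consider the letter $s_J$ at the start of jump $z$. It is followed by $N-1-z$ copies of $a_J$ in the remaining starting slots, and then by the copies in the ending slots. So the $N$th copy of $a_J$ after it is in the ending slot of jump $z$.

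Thus each jump gives an occurrence of $J$, and the span of every occurrence contains the span of a jump. Shrinking spans only frees positions, so it suffices to consider schedules made of jumps. By the order of the parts of a slot:

- two jumps have disjoint spans exactly when one ends in a slot no later than the slot where the other starts;
- a jump covers the contents of a slot exactly when that slot lies strictly between its starting and ending slots.

*Part (a).* Put $d_j=\pi(j\bmod M)$, $z_0=0$, and $z_{j+1}=z_j+d_ju_j$. Each $z_j$ is a sum of some of the terms of $\mathrm{val}(\pi)$, so $0\le z_j<N$. Moreover, $z_M=\mathrm{val}(\pi)$ and $z_{2M}=0$. In stage $j$, use the jumps

$$K_j[z_j]\ \to\ Z_{j,d_j}[z_j]\ \to\ K_{j+1}[z_{j+1}].$$

Since $\pi$ is a permutation, each in-selector and each out-selector is used once. The jumps are disjoint and do not cover the contents of the slots displayed. These contents include $\square_\pi$, all of $\Delta(\pi,\pi)$, and $\mathit{end}$, where we schedule the last selector.

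*Part (b).* Any two in-jumps of the same stage overlap, as do any two out-jumps of the same stage. Each half has $M$ stages, $M$ in-selectors, and $M$ out-selectors. So a schedule has exactly one in-jump and one out-jump in each stage $j$, say

$$K_j[x_j]\to Z_{j,d_j}[x_j]\qquad\text{and}\qquad Z_{j,d'_j}[y_j]\to K_{j+1}[y_j+d'_ju_j].$$

In each half, the $d_j$ enumerate $D$, and so do the $d'_j$. Disjointness gives $d_j\le d'_j$. The two sequences have the same sum, so $d_j=d'_j$ for all $j$.

Define $\sigma(i)=d_i$ and $\tau(i)=d_{M+i}$. The in-jump of stage $j$ covers the zones $Z_{j,d}$ with $d<d_j$, and the out-jump covers those with $d>d_j$. So every free data letter is in $\Delta(\sigma,\tau)$.

Set $x_{2M}=0$. Successive jumps are disjoint, and the last jump does not cover $\mathit{end}$. Therefore

$$x_j+d_ju_j\ \le\ y_j+d_ju_j\ \le\ x_{j+1}\qquad(0\le j<2M).$$

If $\sigma=\tau$, then $\sum_jd_ju_j=0$. Since $x_0\ge0=x_{2M}$, it follows that $x_0=0$ and that all these inequalities are equalities. So the out-jump of stage $M-1$ ends in $K_M[\mathrm{val}(\sigma)]$, and the in-jump of stage $M$ starts there. Together they cover every other slot of $K_M$. ∎

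**Proof of Lemma 4.7.** Take the partitions of Lemma A.1, for a constant $g$ to be chosen. Let $G$ be the word of Lemma A.2 for $A_d=P^1_d$ and $B_d=P^2_d$. If $c=4$, let $G'$ be the word for $A_d=P^3_d$ and $B_d=P^4_d$, with the same data letters and new selector letters.

*The requirement.* The total number of data letters and selectors is

$$v=Mg+(c-2)(4M+1)\le M(g+9).$$

We have $(M!)^{1/v}\ge(M/3)^{1/(g+9)}\ge\rho_c-o(1)$ as $g$ grows. Fix $g$ so that $(M!)^{1/v}>\beta$, and put $\lambda=M^M+1$. Let $h=\lfloor(k-2)/v\rfloor$ and $W=\Pi^h$. Then $|W|=(M!)^h\ge\beta^k$ for all large $k$.

For each *level* $\ell=1,\ldots,h$, make a fresh copy of all the letters. The arguments of $r$ are

- the selectors and data letters of every level;
- a flag letter $f$ and, if $c=4$, a second flag letter $f'$, which we regard as having level $h+1$;
- fresh padding letters that bring the total to $k$.

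*The words.* An *address* is a sequence $w$ of at most $h$ permutations. Define $E_X[w]$ recursively. If $w$ has length $h$, then $E_X[w]$ is $f$ when $w\in X$, and otherwise is a blank letter that does not appear in $r$. If $w$ has length $\ell<h$, then $E_X[w]$ is the copy of $G$ at level $\ell+1$, with each $\square_\pi$ replaced by $E_X[w\pi]$. Let $E_X$ be the word for the empty address. Its length is independent of $X$, and is $O_\beta(|W|)$ because $G$ has constant length and $M!\ge2$.

If $c=3$ and $w=(\pi_1,\ldots,\pi_h)$, then $F_w$ lists, for each $\ell$, the level-$\ell$ data letters $(i,e)$ with $e\in P^3_{\pi_\ell(i)}$, and then the padding letters. If $c=4$, define $F_Y[w]$ from $G'$, $f'$, and $Y$ just as $E_X[w]$ was defined from $G$, $f$, and $X$. Then $F_Y$ is the word for the empty address, followed by the padding letters.

*The "if" direction.* Let $w=(\pi_1,\ldots,\pi_h)$ belong to $X$, and also to $Y$ if $c=4$. For each $\ell$, schedule the level-$\ell$ selectors of $G$ in $E_X[\pi_1\cdots\pi_{\ell-1}]$, using Lemma A.2(a) with $\pi_\ell$. If $c=4$, do the same for $G'$ in $F_Y$. Each level leaves free the subword used by the later levels, so the spans are disjoint.

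Every data letter has a free copy, because $P^1_d\cup\cdots\cup P^c_d=[g]$ for each $d$. The flags are present and free at address $w$, and the padding letters are free. So all the arguments have a schedule.

*The "only if" direction.* Fix a schedule of all the arguments. We construct addresses $w_0,\ldots,w_h$, where $w_\ell$ has length $\ell$, such that:

- every position of $E_X$ used by an argument of level greater than $\ell$ lies in $E_X[w_\ell]$;
- if $c=4$, the same holds for $F_Y$ and $F_Y[w_\ell]$;
- if $c=3$, then $w_\ell$ is a prefix of $w$.

The empty address serves as $w_0$. Suppose that we have $w_\ell$, with $\ell<h$.

The selector letters of $G$ appear only in $E_X$, so its selectors of level $\ell+1$ are scheduled in $E_X[w_\ell]$. The subwords $E_X[w_\ell\pi]$ contain no letters of this level. Contracting them to placeholders therefore gives a schedule in $G$. Let $\sigma_1,\sigma_2$ be the permutations provided by Lemma A.2(b). If $c=4$, obtain $\sigma_3,\sigma_4$ from $F_Y[w_\ell]$ in the same way. If $c=3$, let $\sigma_3$ be entry $\ell+1$ of $w$.

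Each data letter $(i,e)$ of level $\ell+1$ is scheduled outside the spans of the selectors. It lies in $E_X[w_\ell]$, or else in $F_w$ (if $c=3$) or $F_Y[w_\ell]$ (if $c=4$). Hence, for every $i\in D$,

$$P^1_{\sigma_1(i)}\cup\cdots\cup P^c_{\sigma_c(i)}=[g].$$

By Lemma A.1, the permutations $\sigma_1,\ldots,\sigma_c$ all equal one permutation $\pi$. By Lemma A.2(b), the selectors cover every placeholder except possibly $\square_\pi$, both in $G$ and, if $c=4$, in $G'$. So $w_{\ell+1}=w_\ell\pi$ has the required properties.

Finally, $f$ appears only in $E_X$, so it is scheduled in $E_X[w_h]$. Thus $w_h\in X$. If $c=3$, then $w_h=w$. If $c=4$, the same argument for $f'$ gives $w_h\in Y$. ∎

**Proof of Theorem 5.2.** For part (a), if $r$ already holds in $E$, keep the $n$ facts of one witness. Otherwise, by Lemma 4.5(a), it suffices to preserve the type of every nonempty proper prefix $z$ of an admissible ordering such that $z$ occurs in $E$.

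Let $y$ be the leaf that follows $z$, and let $U_1,\ldots,U_p$ be its proper ancestors, from the root down. Then $z=z_1\cdots z_p$, where $z_i$ consists of the leaves of those children of $U_i$ that precede the child containing $y$.

Let $m_i=0$ if $U_i$ is an inSeq node. Otherwise, let $m_i$ be one less than its number of children. Given $y$, there are at most $2^{m_i}$ possibilities for the leaf set of $z_i$. Also $m_i\le\gamma$ and $\sum_im_i\le n$.

Choose the largest $i\in\{0,\ldots,p\}$ with $m_1+\cdots+m_i\le(n+\gamma)/2$. This choice depends only on $y$. If $i<p$, this sum exceeds $(n-\gamma)/2$. So in every case $m_{i+1}+\cdots+m_p\le(n+\gamma)/2$.

Thus $z$ is the concatenation of two pieces whose leaf sets come from a list of at most $2\cdot2^{(n+\gamma)/2}$ sets, determined by $y$. Allowing for all choices of $y$ and of the first and last leaves, the nonempty pieces have at most $2n^3\,2^{(n+\gamma)/2}$ types. Keep an earliest-ending and a latest-starting occurrence of each of these types that occurs in $E$. As in Lemma 4.6, the type of $z$ occurs among the retained facts. There are at most $4n^4\,2^{(n+\gamma)/2}$ of them.

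For part (b), let $n=2h+2$. Let $y_1\cdots y_{2h+1}$ be the word $a_1\cdots a_h\,f\,b_h\cdots b_1$ of distinct letters, let $\#$ be another letter, and take

$$r=\mathsf{anySeq}[y_1,\mathsf{anySeq}[y_2,\ldots,\mathsf{anySeq}[y_{2h+1},\#]\ldots]].$$

An admissible ordering consists of a subsequence of $y_1\cdots y_{2h+1}$, then $\#$, then the remaining letters in reverse order.

For $w\in\{0,1\}^h$, let $Y_w$ be the subsequence consisting of $f$, the $a_\ell$ with $w_\ell=1$, and the $b_\ell$ with $w_\ell=0$. Let $F_w$ be $\#$ followed by the letters outside $Y_w$, in reverse order. If a word $E$ does not contain $\#$, then $r$ holds in $EF_w$ exactly when $Y_w$ is a subsequence of $E$.

Given $X\subseteq\{0,1\}^h$, define words $E[u]$ for bit strings $u$ of length at most $h$. If $u$ has length $h$, then $E[u]$ is $f$ when $u\in X$, and a blank otherwise. If $u$ has length $\ell-1<h$, then

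$$E[u]=E[u0]\;a_\ell\,b_\ell\;E[u1].$$

Let $E_X$ be the word for the empty string. The letters $a_1$ and $b_1$ each appear in it once. If $w_1=1$, then $Y_w$ begins with $a_1$, so it is a subsequence of $E_X$ exactly when its remainder is a subsequence of $E[1]$. If $w_1=0$, then $Y_w$ ends with $b_1$, and the same holds with $E[0]$. By induction, $Y_w$ is a subsequence of $E_X$ exactly when $E[w]=f$.

So $r$ holds in $E_XF_w$ if and only if $w\in X$. As in the proof of Theorem 4.3(b), every monitor needs $\Omega(2^h)=\Omega(2^{n/2})$ bits. ∎
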